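# How Far Can the Tails Be Tamed? Interpolation with a Convex Objective and Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Galli, Parletta and Paudice showed that on smooth convex losses with a common minimizer, averaged stochastic gradient descent has error of order $\log(\beta^{-1})\cdot n^{-1}$ with probability $1-\beta$. The algorithm knows neither $\beta$ nor the distance $D$ to the minimizer. The corresponding in-expectation rate needs only the *population* objective to be convex. We prove that under this weaker assumption, in sufficiently high dimension, no method achieves their bound.

For methods that know the smoothness constant and $n$, but neither $\beta$ nor $D$, we characterize all attainable dimension-free tail bounds on $e^{-n}\le\beta\le e^{-1}$, up to absolute constants. Suppose that the rate $n^{-1}$ is required at constant confidence. With unrestricted access to the sampled losses, the optimal confidence factor is then $\log^2(\beta^{-1})$. With one gradient per sample, the attainable factors are described by a summability test, which even $\log^3(\beta^{-1})$ fails. If the smoothness constant is also unknown, the best rate at constant confidence is $n^{-1/2}$ in the first model, and there is no vanishing rate in the second.

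## 1 Introduction

In the interpolation regime all sample losses are minimized at one point, and Stochastic Gradient Descent (SGD) converges in expectation at the rates of gradient descent [MBB18, VBS19]. Galli, Parletta and Paudice [GPP26, Theorem 3.1] recently proved a high-probability version of this fact. If every sample loss is convex and $L$-smooth, then with probability $1-\beta$ the average of $n$ SGD iterates with step size $1/L$ has error at most
$$\Big(1+\frac43\log\frac1\beta\Big)\cdot\frac{LD^2}{n},\tag{1.1}$$
where $D$ is the initial distance to the common minimizer. The algorithm uses neither $\beta$ nor $D$, so one run is covered at every confidence level. With Polyak step sizes it does not need $L$ either.

The in-expectation rate holds more generally: it suffices that the population objective be convex [VBS19, Theorem 6 and Proposition 2]. In [GPP26], convexity of the individual losses yields Fejér monotonicity, which keeps the iterates within distance $D$ of the minimizer. We ask whether (1.1) survives without this assumption, for SGD or for any other method. It does not, and we determine what replaces it.

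**Contributions.** Write $t=\log(1/\beta)\in[1,n]$, and consider bounds of the form $\psi(t)\cdot LD^2/n$. We assume smooth losses, interpolation and a convex population objective. Our lower bounds need sufficiently high dimension, and our upper bounds hold in every dimension.

- For *general estimators* that know $L$ but not $\beta$ or $D$, a nondecreasing $\psi$ is attainable, up to constants, exactly when $\psi(1)\psi(t)\gtrsim t^2$ for all $t$ (Theorem 3.1). This obstruction is statistical, so more computation cannot remove it.
- For *gradient methods* with the same knowledge, the condition is $\sum_{t\le n}\sqrt{t/\psi(t)}\lesssim\psi(1)$ (Theorem 4.1).
- If *neither $L$ nor $D$* is known, the fast rate is lost even at constant confidence (Theorem 5.1).

The table lists the optimal rates in units of $LD^2$. Its first two rows follow from standard arguments.

| Known to the method, besides $n$ | Estimators | Gradient methods |
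|---|---|---|
| $D$ | $t/n$ | $t/n$ |
| $L$ and $\beta$ | $t/n$ | $t/n$ |
| $L$ only, with rate $1/n$ required at $t=1$ | $t^2/n$ | $t^3\log^\alpha(et)/n$ is attainable iff $\alpha>2$ |
| neither $L$ nor $D$, at $t=1$ | $n^{-1/2}$ | $1$ |

### 1.1 Related Works

**Tails under Interpolation.** The closest work is [GPP26]. Its lower bound (Theorem 4.2 there) uses a "lazy" event, on which a rare quadratic loss is never sampled. Used alone, this event gives a factor linear in $t$. We give the rare quadratic a second role: it makes the objective convex when the mean of the remaining losses is not. We combine it with losses indexed by subsets of an exponentially large packing, an idea that Feldman [Fel16] used against empirical risk minimization.

**Unknown Problem Parameters.** Carmon and Hinder [CH24] prove lower bounds on the price of adaptivity for Lipschitz convex losses. Related impossibility results, including smooth ones, appear in [AK24, KJ24]. Hiding a restoring loss in a rare event is the device of [CH24, Theorem 3], and our Theorem 5.1(ii) is an analogue of these results under interpolation.

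For Lipschitz convex losses and a given confidence level, Lawrence et al. [LKB+25] show that an unknown $D$ costs estimators nothing, which separates them from gradient methods. Like them, we first estimate a radius and then run projected AdaGrad. Selecting among SGD runs by observable certificates goes back to [CH22]. In our setting, an unknown $D$ alone is free, and so is an unknown $\beta$ alone. The cost comes from their combination.

**Confidence-Independent Methods.** Gaps between methods that are tuned to $\beta$ and methods that are not are known for mean estimation [DLLO16] and for estimating discrete distributions [Mou25]. Li, Chen and Wang [LCW26] characterize the time-uniform last-iterate rates of SGD under deterministic, confidence-independent schedules. We fix the horizon and allow all methods.

## 2 Problem Setting

We minimize $F(x)=\mathbb E_{Z\sim\mathcal P}[f(x,Z)]$ over a real separable Hilbert space $\mathcal X$, using $n$ independent samples $Z_1,\dots,Z_n$. The initial point is the origin.

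**Assumption 1 (Smoothness).** Almost surely, $f(\cdot,Z)$ is $L$-smooth, that is, its gradient is $L$-Lipschitz.

**Assumption 2 (Interpolation).** A point $x_\star$ minimizes $f(\cdot,Z)$ almost surely.

**Assumption 3 (Population Convexity).** $F$ is convex.

**Notation.** Let $D=\|x_\star\|$ and $[n]=\{1,\dots,n\}$. We subtract from each loss its minimum, so that $f\ge0$ and the error is $\Delta(x)=F(x)$. We write $\mathbb E_k$ for expectation given everything before step $k$, and $e_1$ for a fixed unit vector. The letters $c,C$ denote positive absolute constants that may change between occurrences.

When $L$ is fixed, proofs rescale the losses so that $L=1$. The descent lemma then gives
$$\|\nabla f(x,z)\|\le\sqrt{2f(x,z)}\le\|x-x_\star\|.\tag{2.1}$$
It also gives $2f(x+h,z)\le(\sqrt{2f(x,z)}+\|h\|)^2$. Hence both $\|\nabla f(\cdot,z)\|$ and $\sqrt{2f(\cdot,z)}$ are 1-Lipschitz.

**Methods.** An *estimator* computes an output $\hat x$ from the entire functions $f(\cdot,Z_1),\dots,f(\cdot,Z_n)$. A *gradient method* chooses a query $x_k$ from its earlier observations, observes only $\nabla f(x_k,Z_k)$, and returns an arbitrary $\hat x$ after $n$ steps. This class includes SGD with momentum, clipping, minibatches or AdaGrad step sizes. Both kinds of method may be randomized and may depend on $n$. Until Section 5 they may also depend on $L$.

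**Definition 2.1.** A *profile* is a nondecreasing function $\psi:[n]\to(0,\infty)$. A method *attains* $\psi$ if, for every problem satisfying Assumptions 1–3 and every $t\in[n]$,
$$\mathbb P\Big(\Delta(\hat x)>\psi(t)\cdot\frac{LD^2}{n}\Big)\le e^{-t}.\tag{2.2}$$

The following baselines are proved in Appendix A. We claim no novelty for them.

**Proposition 2.2.** Suppose Assumptions 1–3 hold, and let $t\ge1$.

(i) Averaged SGD with step size $1/(2L)$ satisfies $\mathbb E[\Delta(\hat x)]\le2LD^2/n$.

(ii) Averaged SGD with step size $1/(14tL)$ satisfies $\Delta(\hat x)\le112\,tLD^2/n$ with probability at least $1-e^{-t}$.

(iii) A gradient method that knows only $D$ satisfies $\Delta(\hat x)\le148\,tLD^2/n$ with probability at least $1-e^{-t}$.

## 3 General Estimators

Our first theorem describes the profiles that are statistically possible.

**Theorem 3.1.** Let $\psi$ be a profile.

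(i) If an estimator attains $\psi$, then
$$\psi(1)\cdot\psi(t)\ge c\,t^2$$
for every $t\in[n]$ such that $\dim\mathcal X\ge t+5$.

(ii) If $\psi(1)\psi(t)\ge t^2$ for every $t\in[n]$, then some estimator attains $C\psi$, in every dimension.

Up to constants, the optimal dimension-free profiles are therefore $A+t^2/A$ with $A\ge1$. Part (i) uses (2.2) only at the two levels $1$ and $t$. By Markov's inequality, any estimator that matches Proposition 2.2(i) satisfies (2.2) at level $1$ with $\psi(1)=2e$. Its confidence factor is thus at least of order $\log^2(1/\beta)$. Conversely, a factor of order $t$ at a single level $t$ forces the same factor at constant confidence. The small step size in Proposition 2.2(ii) pays exactly this price.

**Remark 3.2.** Take $t=n$ and $\psi(1)=O(1)$. On some problem, the estimator then has error at least $c\,nLD^2$ with positive probability. Every point within distance $O(D)$ of $x_\star$ has error $O(LD^2)$. So without knowledge of $D$, no method combines the fast rate with the almost sure confinement used in [GPP26].

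### 3.1 Proof of Theorem 3.1(i)

Part (ii) is proved in Appendix B. For part (i), we first show that a high-confidence guarantee keeps the output near any common minimizer, even when the objective is slightly nonconvex. We then build a convex problem with a distant minimizer whose samples appear to share a nearby one.

**Confining the Output.** Put $\Lambda(t)=\sqrt{\psi(t)/t}$.

**Lemma 3.3.** Suppose a method satisfies (2.2) at one level $t\in[n]$, and let $q=t/(8n)$. Then $\Lambda(t)\ge1/4$. Moreover, let $\mathcal Q$ be a law on nonnegative $L$-smooth losses that vanish at $v$, and suppose that its mean $F_{\mathcal Q}$ is convex or $qL$-smooth. Then
$$\mathbb P_{\mathcal Q}\big(\|\hat x\|>8\Lambda(t)\|v\|\big)\le e^{-3t/4}.$$

*Proof.* Draw the loss $\frac L2\|x-v\|^2$ with probability $q$, and otherwise draw from $\mathcal Q$. The resulting objective is
$$F(x)=(1-q)\Big(F_{\mathcal Q}(x)+\frac{qL}2\|x-v\|^2\Big)+\frac{q^2L}2\|x-v\|^2,$$
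which is convex. So Assumptions 1–3 hold with $x_\star=v$, and $\Delta(x)\ge\frac{qL}2\|x-v\|^2$. By (2.2), the event $\|\hat x-v\|>4\Lambda(t)\|v\|$ has probability at most $e^{-t}$ on this problem. With probability $(1-q)^n\ge e^{-t/4}$, all samples come from $\mathcal Q$. Therefore
$$\mathbb P_{\mathcal Q}\big(\|\hat x-v\|>4\Lambda(t)\|v\|\big)\le e^{-3t/4}<\tfrac12 .$$
Apply this to the zero loss, with $v=e_1$ and with $v=-e_1$. Some point lies within $4\Lambda(t)$ of both, so $\Lambda(t)\ge1/4$. The second claim follows because $1+4\Lambda(t)\le8\Lambda(t)$. ∎

The proof of $\Lambda(t)\ge1/4$ uses only one level and only $D=1$. It therefore gives the lower bounds for the first two rows of the table.

**A Problem with a Distant Minimizer.** Let $L=1$. Fix a nonincreasing $C^\infty$ function $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

By comparing volumes, the unit ball of $\mathbb R^d$ contains $2^d$ points at mutual distance at least $1/2$. Take such points $v_1,\dots,v_N$ with $N=2^{t+5}$, and set $b_i(x)=\vartheta(8\|x-v_i\|)$. At each point, at most one $b_i$ is nonzero.

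For $R\ge1$ and $\tau\in\{-1,1\}^N$, define
$$h_\tau(x)=\gamma\cdot\frac{\|x-2Re_1\|^2}{R^2}\cdot\Big(1+\sum_{i=1}^N\tau_ib_i(x)\Big)\ge0.\tag{3.1}$$
The quadratic factor has Hessian of norm at most $2$. Its value and gradient are bounded by absolute constants on the supports of the $b_i$. Hence we can fix an absolute $\gamma>0$ for which every $h_\tau$ is 1-smooth.

Set $R^2=\gamma t/(64\psi(1))$. It suffices to prove
$$R\le8\Lambda(t),\tag{3.2}$$
since this rearranges to $\psi(1)\psi(t)\ge\gamma t^2/4096$. As $\Lambda(t)\ge1/4$, we may assume $R\ge1$.

Let $\mathcal Q_0$ return $h_\tau$, with $\tau$ uniform, with probability $q=t/(8n)$, and let it return the zero loss otherwise. Its mean is the convex function $q\gamma\|x-2Re_1\|^2/R^2$, and all its losses vanish at $2Re_1$. Every point of norm at most $R$ has error at least $q\gamma$, whereas $\psi(1)D^2/n=q\gamma/2$. Thus (2.2) at level $1$ gives
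$$\mathbb P_{\mathcal Q_0}(\|\hat x\|>R)\ge1-e^{-1}>0.63.\tag{3.3}$$

**Planting a Nearby Minimizer.** Define $\mathcal Q_i$ like $\mathcal Q_0$, but with $\tau_i$ fixed to $-1$. All its losses vanish at $v_i$, and its mean is $q$-smooth.

The density of $\mathcal Q_i$ with respect to $\mathcal Q_0$ equals $1-\tau_i$ at $h_\tau$ and $1$ at the zero loss. Under $\mathcal Q_0$, the product of the $i$-th and $l$-th densities has mean $1+q\mathbf 1_{\{i=l\}}$. Consequently
$$\chi^2\Big(\frac1N\sum_{i=1}^N\mathcal Q_i^{\otimes n}\,\Big\|\,\mathcal Q_0^{\otimes n}\Big)=\frac{(1+q)^n-1}{N}\le\frac1{32}.$$
The total variation distance between these two laws is at most $\frac12\sqrt{1/32}<0.1$.

**Final Bound.** By (3.3), some $i$ satisfies $\mathbb P_{\mathcal Q_i}(\|\hat x\|>R)>0.53>e^{-3t/4}$. Since $\|v_i\|\le1$, Lemma 3.3 gives (3.2). ∎

## 4 Gradient Methods

The estimator of Theorem 3.1(ii) reads loss values and reuses samples. With one gradient per sample, the answer changes. The proofs are in Appendices B and C.

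**Theorem 4.1.** Let $\psi$ be a profile.

(i) If $\dim\mathcal X\ge\log_2n+5$ and a gradient method attains $\psi$, then
$$\sum_{t=1}^n\sqrt{\frac{t}{\psi(t)}}\le C\,\psi(1).\tag{4.1}$$

(ii) If the sum in (4.1) is at most $\psi(1)$, then some gradient method attains $C\psi$, in every dimension.

Keeping the first $t$ terms of (4.1) and using monotonicity gives
$$\psi(1)^2\cdot\psi(t)\ge c\,t^3.$$
The full sum gives more. In infinite dimension and for $\alpha\ge0$, the profile $B\,t^3\log^\alpha(et)$ is attainable with some $B$ independent of $n$ if and only if $\alpha>2$. In particular, no gradient method has error $O(\log^3(1/\beta)\cdot LD^2/n)$ at all confidence levels. With convex losses, plain SGD attains the linear factor in (1.1).

**Remark 4.2.** The exponent and the sum have different origins.

(i) A gradient method cannot tell whether a loss that slopes downward at its query was already large at the origin. A problem with a nearby minimizer can therefore imitate one with a distant minimizer, on an event of small probability. This raises the exponent from two to three.

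(ii) The probability of this event depends mainly on the number of queries whose norm is comparable to the distance of the nearby minimizer. Different confidence levels require ruling out different distances, and all of them draw on the same $n$ queries. This produces the sum.

## 5 Extensions

**Unknown Smoothness.** With convex losses, [GPP26] obtain the fast rate with Polyak step sizes, which use none of $L$, $D$ and $\beta$. Under population convexity, this fails already at constant confidence. The proof is in Appendix D.

**Theorem 5.1.** Let $\dim\mathcal X\ge n+5$. Suppose a single method satisfies
$$\mathbb P\big(\Delta(\hat x)>A\cdot LD^2/n\big)\le e^{-1}$$
for every $L>0$ and every problem obeying Assumptions 1–3.

(i) If the method is an estimator, then $A\ge c\sqrt n$.

(ii) If it is a gradient method, then $A\ge n/8$.

Both bounds are attained up to constants, in every dimension.

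## 6 Conclusions

The bound of [GPP26] cannot be extended from convex losses to convex objectives, even by changing the algorithm, unless the method is told $D$, or both $L$ and $\beta$. For methods that know only $L$, Theorems 3.1 and 4.1 describe all attainable dimension-free profiles.

Two questions remain open. Our lower bounds use a dimension that grows with $t$ or with $\log n$, and we do not know the optimal profiles in fixed dimension. We have also not characterized methods that see one value and one gradient per sample, which lie between our two models.

## A Appendix: Mathematical Facts and Technical Lemmas

The tools in this appendix are standard. We take $L=1$, and we assume $D>0$, since our algorithms return the origin when $D=0$. Along a sequence of queries, write $\ell_k=f(x_k,Z_k)$ and $g_k=\nabla f(x_k,Z_k)$.

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^s$ with probability at most $e^{-s}$.

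**Lemma A.1.** Let $s>0$. Each of the following holds with probability at least $1-e^{-s}$.

(i) Fix $y\in\mathcal X$ and $\rho>0$. Let $I_k$ be the indicator that $x_k$ is within distance $\rho$ of both $x_\star$ and $y$. Then, for all $m$,
$$\sum_{k\le m}I_k\big(\Delta(x_k)+\ell_k-4\langle g_k,x_k-y\rangle-4\Delta(y)\big)\le21\rho^2s.$$

(ii) For an adapted sequence with $|X_k|\le M$,
$$\sum_{k\le m}\mathbb E_k[X_k]\le\sum_{k\le m}X_k+\frac1{2M}\sum_{k\le m}X_k^2+2Ms.$$

(iii) If $V,V_1,\dots,V_m$ are i.i.d. real random variables and $r=\max_kV_k$, then $\mathbb P(V>r\mid r)\le s/m$.

*Proof.* (i) Let $Y_k=\ell_k-4\langle g_k,x_k-y\rangle$. Convexity of $F$ gives $\mathbb E_k[Y_k]\le4\Delta(y)-3\Delta(x_k)$. If $I_k=1$, then (2.1) gives $Y_k^2\le40.5\rho^2\ell_k$ and $|Y_k|\le4.5\rho^2$. Put $\nu=1/(21\rho^2)$. Since $e^z\le1+z+z^2$ for $z\le1$, we get
$$\mathbb E_k[e^{\nu Y_k}]\le\exp\big(\nu(4\Delta(y)-\Delta(x_k))\big)\qquad\text{when }I_k=1.$$
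Apply Ville's inequality.

(ii) Put $\nu=1/(2M)$. Since $e^{-z-z^2}\le1-z$ for $|z|\le1/2$, we have $\mathbb E_k[e^{-\nu X_k-\nu^2X_k^2}]\le e^{-\nu\mathbb E_k[X_k]}$. Apply Ville's inequality.

(iii) We may assume $p=s/m<1$. Let $r^*$ be the smallest number with $\mathbb P(V>r^*)\le p$. Then $\mathbb P(V\ge r^*)\ge p$. The claim can fail only if $r<r^*$, which has probability at most $(1-p)^m\le e^{-s}$. ∎

**Lemma A.2 (SGD with a small step size).** Let $s\ge1$, $\eta=1/(14s)$, $x_1=0$ and $x_{k+1}=x_k-\eta g_k$. With probability at least $1-e^{-s}$, for all $m$,
$$\|x_{m+1}-x_\star\|\le2D\qquad\text{and}\qquad\sum_{k\le m}\big(\Delta(x_k)+\tfrac12\ell_k\big)\le112\,sD^2.$$

*Proof.* Expanding the squares gives
$$\sum_{k\le m}\langle g_k,x_k-x_\star\rangle=\frac{D^2-\|x_{m+1}-x_\star\|^2}{2\eta}+\frac\eta2\sum_{k\le m}\|g_k\|^2.\tag{A.1}$$
Work on the event of Lemma A.1(i) with $y=x_\star$ and $\rho=2D$. If $I_1=\dots=I_m=1$, then (A.1) and $\|g_k\|^2\le2\ell_k$ imply
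$$\sum_{k\le m}\big(\Delta(x_k)+\tfrac12\ell_k\big)+28s\|x_{m+1}-x_\star\|^2\le112\,sD^2.$$
Hence $I_{m+1}=1$, and the claim follows by induction. ∎

**Lemma A.3 (Projected AdaGrad).** Let $x_1=0$, and let $x_{k+1}$ be the projection of $x_k-\eta_kg_k$ onto $\{\|x\|\le R\}$, where $\eta_k=\sqrt2R\,(\sum_{i\le k}\|g_i\|^2)^{-1/2}$. No step is taken while this sum is zero. Fix $y$ with $\|y\|\le R$, and let $s\ge1$. With probability at least $1-e^{-s}$, the average $\bar x_m$ of $x_1,\dots,x_m$ satisfies
$$\Delta(\bar x_m)\le4\Delta(y)+148\,s\max\{R,D\}^2/m.$$

*Proof.* Let $S=\sum_{k\le m}\ell_k$. The usual telescoping argument gives
$$\sum_{k\le m}\langle g_k,x_k-y\rangle\le\frac{2R^2}{\eta_m}+\frac12\sum_{k\le m}\eta_k\|g_k\|^2\le2\sqrt2R\Big(\sum_{k\le m}\|g_k\|^2\Big)^{1/2}\le4R\sqrt S.$$
The final bound is trivial if $R=0$ or all gradients vanish. Apply Lemma A.1(i) with $\rho=2\max\{R,D\}$. Then use $16R\sqrt S-S\le64R^2$ and Jensen's inequality. ∎

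**Proof of Proposition 2.2.** For (i), take expectations in (A.1) with $\eta=1/2$. Convexity of $F$ and (2.1) give $\frac12\sum_k\mathbb E[\Delta(x_k)]\le D^2$, and Jensen's inequality concludes. Part (ii) follows from Lemma A.2 and Jensen's inequality. Part (iii) is Lemma A.3 with $R=D$ and $y=x_\star$. That algorithm is invariant under rescaling of the losses, so it does not need $L$. ∎

## B Appendix: Upper Bounds in Sections 3 and 4

We prove Theorems 3.1(ii) and 4.1(ii) together.

Either hypothesis implies $\psi(1)\ge1$ and $\psi(t)\ge t/2$. For the second hypothesis, the latter follows from $\frac23t^{3/2}\le\sum_{i\le t}\sqrt i\le\psi(1)\sqrt{\psi(t)}\le\psi(t)^{3/2}$. If $n<3$, returning the origin suffices. Otherwise, split the samples into three blocks of size $m=\lfloor n/3\rfloor$.

**Additional notation.** Let $a=\lceil\psi(1)\rceil$ and $t_j=2^ja$. The index $j$ ranges over $0$ and those $j\ge1$ with $t_j\le n$. Set
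$$\lambda_0=1,\qquad\lambda_j=3\sqrt{\psi(t_j)/t_j}\ge1\quad(j\ge1).$$

- For the estimator, let $\sigma(x,z)=\sqrt{2f(x,z)}$ and $m_j=m$. The hypothesis gives $\lambda_j^2\ge t_j/a$.
- For the gradient method, let $\sigma(x,z)=\|\nabla f(x,z)\|$ and $m_j=\lfloor mt_j/(2a\lambda_j)\rfloor$. For $j\ge1$, each of the $t_j/2$ integers $t\in(t_j/2,t_j]$ satisfies $\sqrt{t/\psi(t)}\ge2/\lambda_j$. Hence $\sum_jt_j/\lambda_j\le2a$, and so $\sum_jm_j\le m$.

**The method.**

1. On the first block, compute $r=\max_k\sigma(0,Z_k)$. By (2.1), $r\le D$.
2. For each $j$ with $m_j\ge1$, run $m_j$ steps of SGD from the origin with step size $1/(56t_j)$. The estimator reuses the second block for every run. The gradient method gives the runs disjoint parts of it. With $\sigma_k=\sigma(x_k,Z_k)$ along run $j$, record
$$r_j=\max\Big\{r+\max_{k\le m_j+1}\|x_k\|,\ \ \max_{k\le m_j}\sigma_k,\ \ \Big(\frac1{t_j}\sum_{k\le m_j}\sigma_k^2\Big)^{1/2}\Big\}.$$
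3. Let $\hat R$ be the minimum of $mr$ and all the numbers $\lambda_jr_j$. On the third block, run the algorithm of Lemma A.3 with radius $\hat R$, and return its average.

Fix $t\in[n]$ and put $s=t+2$.

**Step 1: The radius is not too large.** Let $i$ be the largest index with $t_i\le t$, or $i=0$ if there is none. Then $t<2t_i$. Consequently $s\le4t_i$ and $t\lambda_i^2\le18\psi(t)$.

If $m_i=0$, then $m<2\lambda_i$, so $\hat R\le2\lambda_iD$. Otherwise, apply Lemma A.2 to run $i$ with parameter $4t_i$. With probability at least $1-e^{-s}$, the three terms defining $r_i$ are at most $4D$, $2D$ and $\sqrt{1792}\,D$. In either case,
$$\hat R\le43\lambda_iD.\tag{B.1}$$

**Step 2: The ball contains a good point.** We claim that with probability at least $1-2e^{-s}$ there is a point $y$, depending only on the problem and the first two blocks, such that
$$\|y\|\le\hat R\qquad\text{and}\qquad\Delta(y)\le(248a+20s)D^2/m.\tag{B.2}$$

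For each run $j$, put $\rho_j=D/\lambda_j\le D$ and define
$$X_k=\begin{cases}\ell_k\mathbf 1_{\{\sigma_k\le\rho_j\}}&\text{for the estimator,}\\ \langle g_k,x_k-x_\star\rangle\mathbf 1_{\{\sigma_k\le\rho_j,\ \|x_k\|\le D\}}&\text{for the gradient method.}\end{cases}$$
These variables are bounded by $M=\rho_j^2/2$ and $M=2D\rho_j$, respectively. Apply Lemma A.1(ii) to run $j$ with parameter $s+j+1\le s+t_j$. The failure probabilities sum to at most $e^{-s}$. Outside a further event of probability $e^{-s}$, Lemma A.1(iii) gives
$$\pi:=\mathbb P(\sigma(0,Z)>r\mid r)\le s/m.$$
We now assume that all these inequalities hold.

If $\hat R\ge D$, take $y=x_\star$. If $\hat R=mr<D$, take $y=0$. In that case convexity and (2.1) give
$$\Delta(0)\le D\|\nabla F(0)\|\le D(r+\pi D)\le(1+s)D^2/m.$$

In the remaining case, $\hat R=\lambda_jr_j<D$ for some $j$, so $r_j<\rho_j$. Let $y$ be the average of the first $m_j$ iterates of that run. Then $\|y\|\le r_j\le\hat R$. Since $\sigma$ is 1-Lipschitz, $\sigma(0,z)\le r$ implies $\sigma(x_k,z)\le r+\|x_k\|\le\rho_j$. The truncation in $X_k$ therefore removes a set of samples of probability at most $\pi$. Using $\|x_k-x_\star\|\le2D$, (2.1) and convexity of $F$, we obtain
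$$\Delta(y)\le\frac1{m_j}\sum_{k\le m_j}\Delta(x_k)\le\frac1{m_j}\sum_{k\le m_j}\mathbb E_k[X_k]+\frac{4sD^2}m.\tag{B.3}$$
Moreover, all the realized indicators in this run equal $1$, and $\sum_k\sigma_k^2\le t_j\rho_j^2$.

For the estimator, $\sum_kX_k\le t_j\rho_j^2/2$. Since $\rho_j^2\le aD^2/t_j$, Lemma A.1(ii) gives
$$\sum_k\mathbb E_k[X_k]\le\tfrac32\sum_kX_k+\rho_j^2(s+t_j)\le(2a+s)D^2.$$

For the gradient method, we have $D^2-\|x_{m_j+1}-x_\star\|^2\le2D\rho_j$. So (A.1) gives $\sum_kX_k\le57t_jD\rho_j$. Also $\sum_kX_k^2\le4D^2t_j\rho_j^2$. Since $m_j\ge mt_j/(4a\lambda_j)$, Lemma A.1(ii) gives
$$\frac1{m_j}\sum_k\mathbb E_k[X_k]\le\frac{D\rho_j(62t_j+4s)}{m_j}\le\frac{(248a+16s)D^2}m.$$

In both cases (B.3) proves (B.2).

**Step 3: Conclusion.** Condition on the first two blocks and apply Lemma A.3. By (B.1) and (B.2), with probability at least $1-4e^{-s}\ge1-e^{-t}$,
$$\Delta(\hat x)\le C(a+s+s\lambda_i^2)\frac{D^2}m\le C\psi(t)\frac{D^2}n.\qquad∎$$

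## C Appendix: Lower Bound in Section 4

We prove Theorem 4.1(i), with $L=1$. We construct one problem whose minimizer is at distance of order $2^J$. For each $j\le J$, we then construct an imitation whose minimizer is at distance of order $2^j$. The comparison uses a change of measure of the kind common in bandit lower bounds [MT04].

**Additional notation.** Write $u=\langle x,e_1\rangle$. With $\vartheta$ as in Section 3.1, set
$$\theta_i(x)=\vartheta(\|x\|/2^i),\qquad S_i(x)=(2^{i+2}-u)\,\theta_i(x)\ge0,\qquad p_i=2^{-i}/8.$$
Let $\Psi(r)$ equal $0$ on $[0,3]$, $(r-3)^2/4$ on $[3,7]$, and $2r-10$ on $[7,\infty)$. For $\xi\perp e_1$ with $\|\xi\|\le1$, define the convex functions
$$K^\xi(x)=4-u+\Psi(\|x-\xi\|),\qquad K_j^\xi(x)=2^jK^\xi(x/2^j).$$

**Lemma C.1.** The function $K^\xi$ equals $4-u$ on $\{\|x\|\le2\}$, is nonnegative, and vanishes at $\xi+5e_1$. If $\|x-\xi-5e_1\|\ge1/8$, then $K^\xi(x)\ge c\max\{1,\|x\|\}$.

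*Proof.* The first claim is immediate. Let $r=\|x-\xi\|$, so that $r\ge u$.

For $r\le3$ we have $K^\xi\ge1$ and $\|x\|\le4$. For $r\ge7$ we have $K^\xi\ge r-6\ge\max\{1,\|x\|/8\}$. For $3\le r\le7$ we have $\|x\|\le8$ and
$$K^\xi(x)=(r-u)+\frac{(r-5)^2}4,\qquad\|x-\xi-5e_1\|^2=10(r-u)+(r-5)^2\le10K^\xi(x).$$
The remaining claims follow. ∎

**Step 1: The distant problem.** Fix an integer $J\ge1$ and define
$$\Phi_0=S_0,\qquad\Phi_i=S_i-S_{i-1}\quad(1\le i<J),\qquad\Phi_J=K^0_J-S_{J-1}.$$
These functions sum to $K_J^0$ and vanish at $5\cdot2^Je_1$. They are nonnegative: on the support of $S_{i-1}$, the first term of $\Phi_i$ equals $2^{i+2}-u\ge S_{i-1}$. By scaling, $\Phi_i$ is $C2^{-i}$-smooth. Furthermore,

- for $i\ge1$, $\Phi_i$ is constant on $\{\|x\|\le2^{i-1}\}$;
- for $i<J$, $\Phi_i$ vanishes on $\{\|x\|\ge2^{i+1}\}$.

Let $\mathcal P_0$ return $\gamma2^i\Phi_i$ with probability $p_i$ for $0\le i\le J$, and the zero loss otherwise. The constant $\gamma$ is fixed at the end of Step 2. The objective is the convex function $\frac\gamma8K_J^0$.

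**Step 2: The imitations.** Fix $j\in[J]$ and $\xi$. Let $v=2^j(\xi+5e_1)$, so that $\|v\|\le6\cdot2^j$. Put $b(x)=\vartheta(8\|x-v\|/2^j)$. Both $b$ and $\nabla b$ vanish outside the open ball $B$ with center $v$ and radius $2^j/4$. Define
$$\widetilde\Phi_i=\Phi_i\cdot(1-\theta_{i-2})\cdot(1-b)\quad(j\le i\le J),\qquad W=K_j^\xi-S_{j-1}.$$
If $\nabla\Phi_i(x)\ne0$, then $\|x\|>2^{i-1}$, and $\theta_{i-2}$ vanishes near $x$. Hence
$$x\notin B\ \text{ and }\ \nabla\Phi_i(x)\ne0\quad\Longrightarrow\quad\nabla\widetilde\Phi_i(x)=\nabla\Phi_i(x).\tag{C.1}$$

Put $|x|_j=\max\{\|x\|,2^j\}$. For a function $h$, consider the estimates
$$|h(x)|\le C|x|_j,\qquad\|\nabla h(x)\|\le C,\qquad\operatorname{Lip}_x(\nabla h)\le C/|x|_j,\tag{C.2}$$
where $\operatorname{Lip}_x$ is the local Lipschitz constant at $x$. By the formulas above, they hold for $W$ everywhere, and for $\Phi_i$ with $i\ge j$ on $\{\|x\|\ge2^{i-2}\}$.

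Multiplication by $b$, or by $\theta_l$ with $l\ge j-2$, preserves (C.2). Indeed, the first and second derivatives of these cutoffs are bounded by $C/|x|_j$ and $C/|x|_j^2$. Each point lies in the supports of at most four of the $\widetilde\Phi_i$. So $\sum_i\widetilde\Phi_i$ also satisfies (C.2), with constants independent of $j$, $J$ and $\xi$.

We have $W\ge2^{j+1}$ on $\{\|x\|\le2^j\}$, and $W=K_j^\xi$ elsewhere. By Lemma C.1, $W\ge0$ everywhere, and $W\ge c|x|_j$ wherever $b\ne1$. Where $b=1$, all the $\widetilde\Phi_i$ vanish. Hence there is an absolute $\varepsilon\in(0,1]$ such that
$$U:=W-\varepsilon\sum_{i=j}^J\widetilde\Phi_i\ge0.$$
The function $U$ satisfies (C.2), vanishes at $v$, and is constant on $\{\|x\|\le2^{j-2}\}$. Split it as $U=\sum_{i\ge j}U_i$, where
$$U_j=U\theta_j,\qquad U_i=U(\theta_i-\theta_{i-1})\quad(i>j).$$
Both $U_i$ and $\widetilde\Phi_i$ are nonnegative and satisfy (C.2). They are supported where $|x|_j\ge2^{i-2}$, so both are $C2^{-i}$-smooth.

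Let $\mathcal P_{j,\xi}$ return

- $\gamma2^i\Phi_i$ with probability $p_i$, for $0\le i<j$;
- $\gamma2^i\widetilde\Phi_i$ with probability $\varepsilon p_i$, for $j\le i\le J$;
- $\gamma2^iU_i$ with probability $p_i$, for $i\ge j$;
- the zero loss with the remaining probability, which is at least $1/2$.

All these losses are nonnegative and vanish at $v$. Their mean is the convex function $\frac\gamma8K_j^\xi$. Fix an absolute $\gamma>0$ so that all losses in Steps 1 and 2 are 1-smooth.

**Step 3: The information in one query.** Define
$$w_j(x)=\frac{\mathbf 1_{\{\|x\|>2^{j-2}\}}}{\min\{\|x\|,2^J\}},\qquad w_j(0)=0.$$
Summing a geometric series gives
$$\sum_{j=1}^J2^jw_j(x)\le8\qquad\text{for every }x.\tag{C.3}$$

Fix $x\notin B$. Call a loss of index $i\ge j$ *active* if its gradient at $x$ is nonzero. This requires $\|x\|>2^{j-2}$ and $2^{i+1}>\min\{\|x\|,2^J\}$. Let $\alpha$ and $\alpha'$ be the total probabilities of the active losses under $\mathcal P_0$ and $\mathcal P_{j,\xi}$. Summing the $p_i$ shows that $\alpha,\alpha'\le w_j(x)$.

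We now match outcomes of the two laws that produce the same gradient at $x$.

- Losses of index $i<j$ have equal probabilities under both laws.
- By (C.1), an active $\Phi_i$ matches $\widetilde\Phi_i$, with probability ratio $1/\varepsilon$.
- Merge the zero loss with the inactive losses of index at least $j$. This outcome has probabilities $z$ and $z'$ under the two laws, where $z'\ge1/2$ and $z-z'\le\alpha'$.

These cases exhaust $\mathcal P_0$. By data processing, the Kullback–Leibler divergence of the gradient's law under $\mathcal P_0$ from its law under $\mathcal P_{j,\xi}$ is at most
$$\alpha\log(1/\varepsilon)+z\log(z/z')\le\alpha\log(1/\varepsilon)+2\alpha'\le C_1w_j(x),\tag{C.4}$$
where $C_1=2+\log(1/\varepsilon)$.

**Step 4: Change of measure.** Let $J$ be the largest integer with $2^J\le\gamma n/(100\psi(1))$. If $J<1$, then $n\le C\psi(1)$, and (4.1) follows from $\Lambda(t)\ge1/4$. So assume $J\ge1$.

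Under $\mathcal P_0$, every point of norm less than $2^J$ has error greater than $\frac38\gamma2^J$. On the other hand, $\psi(1)D^2/n=25\cdot4^J\psi(1)/n\le\frac14\gamma2^J$. Thus $\|\hat x\|\ge2^J$ with probability at least $1-e^{-1}$.

Define $T_j=\mathbb E_{\mathcal P_0}\big[\sum_{k\le n}w_j(x_k)\big]$. By (C.3),
$$\sum_{j=1}^J2^jT_j\le8n.\tag{C.5}$$

Fix $j\in[J]$. The dimension assumption provides at least $10n$ choices of $\xi$ at mutual distance at least $1/2$. Their balls $B$ are disjoint, and a run visits at most $n$ of them. So for some $\xi$, the event
$$E=\{\|\hat x\|\ge2^J\}\cap\{\text{no query lies in }B\}$$
has probability at least $1-e^{-1}-0.1>1/2$ under $\mathcal P_0$.

Consider an auxiliary oracle that answers according to $\mathcal P_0$ inside $B$, and according to $\mathcal P_{j,\xi}$ outside $B$. It gives $E$ the same probability as $\mathcal P_{j,\xi}$ does. By (C.4) and the chain rule, the divergence of the transcript under $\mathcal P_0$ from the transcript under this oracle is at most $C_1T_j$. The standard inequality $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$ now yields
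$$\mathbb P_{\mathcal P_{j,\xi}}\big(\|\hat x\|\ge2^J\big)\ge\tfrac14e^{-2C_1T_j}.$$
Compare this with Lemma 3.3, using $\|v\|\le6\cdot2^j$. For all $t\in[n]$ and $j\in[J]$, we obtain
$$2^{J-j}>48\Lambda(t)\quad\Longrightarrow\quad t\le3C_1T_j+2.\tag{C.6}$$

**Step 5: Conclusion.** For $t\in[n]$, let $j(t)$ be the largest integer $j$ with $2^{J-j}>48\Lambda(t)$. Then $j(t)\le J$ and $1/\Lambda(t)\le96\cdot2^{j(t)-J}$.

By (C.6), each $j\in[J]$ equals $j(t)$ for at most $3C_1T_j+2$ values of $t$. At most $n$ values of $t$ have $j(t)\le0$. Using (C.5),
$$\sum_{t=1}^n\frac1{\Lambda(t)}\le96\cdot2^{-J}\Big(n+\sum_{j=1}^J2^j(3C_1T_j+2)\Big)\le C\big(n2^{-J}+1\big)\le C\psi(1).$$
The last inequality uses the choice of $J$ and $\psi(1)\ge1/16$. This proves (4.1). ∎

## D Appendix: Section 5

**Lower bounds.** Let $\mathcal Q$ be any law on nonnegative $L'$-smooth losses that vanish at $v$. Its mean is $L'$-smooth. The assumed guarantee holds for $L=8nL'$, so Lemma 3.3 applies with $t=1$. It gives $A\ge1/16$ and
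$$\mathbb P_{\mathcal Q}\big(\|\hat x\|>8\sqrt A\,\|v\|\big)<1/2.\tag{D.1}$$

(i) Let $\gamma$ be as in (3.1), and set $R^2=\gamma n/(8A)$. It suffices to show $R\le8\sqrt A$, so we may assume $R\ge1$.

Repeat the construction of Section 3.1 with $N=2^{n+5}$, now drawing a loss $h_\tau$ with probability one. Under $\mathcal Q_0$, points of norm at most $R$ have error at least $\gamma$, whereas $AD^2/n=\gamma/2$. So (3.3) holds. The $\chi^2$ divergence is $(2^n-1)/N\le1/32$. Hence $\mathbb P_{\mathcal Q_i}(\|\hat x\|>R)>0.53$ for some $i$, and (D.1) gives $R\le8\sqrt A$.

(ii) Suppose $A<n/8$, and run the method on the deterministic loss $h(x)=\frac12\|x-2e_1\|^2$. Then $\|\hat x\|>1$ with probability at least $1-e^{-1}$.

Fix $0<\delta<1/(8\sqrt A)$, and take $N\ge10n$ points $v_i$ as in Section 3.1. For some $i$, the open ball with center $\delta v_i$ and radius $\delta/4$ is queried with probability at most $0.1$. The loss $h(x)(1-b_i(x/\delta))$ is nonnegative, is $L'$-smooth for some finite $L'$, and vanishes at $\delta v_i$. Its gradient agrees with that of $h$ outside this ball. On this loss, therefore, $\|\hat x\|>1>8\sqrt A\,\|\delta v_i\|$ with probability greater than $1/2$. This contradicts (D.1).

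**Upper bounds.** Returning the origin gives $A=n/2$. This matches (ii), and it also handles $n=1$.

To match (i), let $L(z)\le L$ be the smallest Lipschitz constant of $\nabla f(\cdot,z)$. Put $\sigma(z)=\sqrt{2f(0,z)/L(z)}\le D$, with $\sigma(z)=0$ if $L(z)=0$. Let $m=\lfloor n/2\rfloor$ and $r=\max_{k\le m}\sigma(Z_k)$. Run the algorithm of Lemma A.3 on $m$ further samples, with radius $\hat R=n^{1/4}r\le n^{1/4}D$.

If $\hat R\ge D$, take $y=x_\star$. Otherwise take $y=0$. In the latter case, outside an event of probability $e^{-2}$, Lemma A.1(iii) gives
$$\Delta(0)\le\frac L2\Big(r^2+\frac{2D^2}m\Big)\le\frac{CLD^2}{\sqrt n}.$$
Lemma A.3 with $s=2$ then shows that $\Delta(\hat x)\le CLD^2/\sqrt n$ with probability at least $1-2e^{-2}\ge1-e^{-1}$. ∎
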